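# Near-Optimal Reuse of Quantum Experiments: Running $d$ Estimators for the Price of $d^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the queries to a state-preparation unitary can be shared among unrelated quantum algorithms. Classically, $d$ estimators can run on the same samples at the price of a factor $\log d$. In the quantum setting, an overhead of $\sqrt d$ is known for expectation values, by methods that depend on linearity. We prove that the answers of *any* $d$ bounded-error algorithms, making $T$ queries each, can be computed together with $\widetilde O(d^{2/3}T)$ queries. We also prove that $\Omega(d^{2/3}T)$ queries are sometimes necessary.

More generally, estimating the mean outputs of $d$ such algorithms to within $\varepsilon$ takes $\widetilde\Theta\big(T((d/\varepsilon)^{2/3}+\sqrt d/\varepsilon)\big)$ queries in the worst case, once $T$ is polynomially large in $d/\varepsilon$. The upper bound is an efficient black-box transformation whose query count does not depend on the dimension of the state. The lower bound uses a family of signature tokens, which we analyze through tensor rank.

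## 1 Introduction

Samples from a Monte Carlo process are rarely collected for a single purpose. The same data serve to estimate means, quantiles and entropies, and to run statistical tests. This sharing costs almost nothing. If each of $d$ estimators succeeds with probability $2/3$ from $T$ samples, then $O(T\log d)$ samples suffice for all of them, by the median trick and a union bound. The argument never looks inside the estimators.

Quantum estimators replace samples with *quantum experiments*, which are calls to a unitary that prepares a state $|\psi\rangle$, or to its inverse. Their speed-ups come from long coherent sequences of calls, which leave no data set behind. Heinrich [Hei04] asked whether quantum queries can nevertheless be reused, and showed that a logarithmic overhead is impossible. Cornelissen, Hamoudi and Jerbi [CHJ22] then showed that $d$ bounded means can be estimated with an overhead of about $\sqrt d$. Huggins et al. [HWM+22] obtained the same overhead for non-commuting observables. These algorithms use the fact that a linear combination of means is again a mean. They do not help when each quantity is produced by its own $T$-query algorithm, since one sample of the vector of outputs already costs $dT$ queries.

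Two generic strategies are available for $d$ arbitrary decision algorithms. Running them in turn costs $\widetilde O(dT)$ queries. Alternatively, one can simulate each of them from $O(T^2)$ copies of a fixed state [LMR14] and reuse the copies by gentle measurement [Aar18]. This costs $O(T^2\log d)$ queries and gives up the quadratic speed-up. To our knowledge, no bound of the form $d^{1-c}T$ was known. In the ordinary query model there is none: each of $d$ input bits takes one query, and their parity takes $d/2$ [BBC+01].

We show that state-preparation queries can always be reused, and that the optimal overhead is $d^{2/3}$ up to logarithmic factors.

### 1.1 Contributions

Our first result is a quantum counterpart of the classical union bound argument.

**Theorems 3.4 and 3.6** (Informal). *Consider $d$ quantum algorithms that each make $T$ queries to the same state-preparation unitary, and that each compute a function or a numerical estimate with probability $2/3$. All $d$ answers can be obtained with $\widetilde O(d^{2/3}T)$ queries (per bit of precision, in the case of estimates). If the algorithms make $T_1,\dots,T_d$ queries, the bound is $\widetilde O\big((\sum_i T_i^{3/2})^{2/3}\big)$.*

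The same method solves multivariate mean estimation when every coordinate is generated by a different quantum algorithm.

**Theorem 3.5** (Informal). *The mean outputs of $d$ algorithms, with $T$ queries each and outputs in $[0,1]$, can be estimated with error $\varepsilon$ in $\ell_\infty$-norm using*
$$\widetilde O\Big(T\big((d/\varepsilon)^{2/3}+\sqrt d/\varepsilon\big)\Big)$$
*queries.*

The second term dominates when $\varepsilon\le 1/\sqrt d$. For $T=1$ this recovers the rate of [CHJ22, HWM+22] for bounded variables in the high-precision regime. Hence the overhead $\sqrt d$ extends to all algorithms at high precision. At lower precision it does not, because both terms are necessary.

**Theorems 4.5 and 4.6** (Informal). *For $T\ge d^8$, there are $d$ Boolean properties of a state, each computable with $T$ queries, whose parity requires $\Omega(d^{2/3}T)$ queries. For $T\ge (d/\varepsilon)^8$, Theorem 3.5 is optimal up to logarithmic factors.*

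The lower bounds hold even for states of the form $\sum_\omega\sqrt{\mathbb P(\omega)}|\omega\rangle$. Some polynomial condition on $T$ is unavoidable, in view of the bound $O(T^2\log d)$.

### 1.2 Proof overview

**Parallel queries.** We model a query as a reflection $I-2P$, where $P$ has rank one. Suppose that $b$ independent workers each want to make one query, on registers in the states $\rho_1,\dots,\rho_b$. We couple all these registers to a single copy of the unknown state. The coupling Hamiltonian has norm up to $b$, but on a product state its typical size is $\sqrt b+\|\sum_j[P,\rho_j]\|$. After truncating it at that scale, we serve all workers with about that many queries (Lemma 3.1).

**Scheduling.** The term $\sum_j[P,\rho_j]$ can have order $b$, for instance when every worker asks for a fresh copy of $|\psi\rangle$. However, $[P,\rho]$ changes sign when a computation is run backwards. We give each worker a cyclic list of computations that clean up after themselves, and we start it at a random point of the cycle. The contributions then nearly cancel in every round. Bringing the workers to their starting points costs $bT$ queries. The $dT/b$ rounds cost about $\sqrt b$ queries each. The total is smallest at $b=d^{2/3}$.

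**Lower bound.** We build an instance that forces both costs. To learn the $i$-th bit, one spends $T$ queries on a quantum token, turns the token into a signature for $i$, and spends $T$ more queries on reading a phase addressed by that signature. Phases can be read in parallel. Tokens, however, have a linear price, and $b$ tokens yield signatures for only about $b$ indices at a time. The number of tokens in use is measured by the rank of a tensor.

### 1.3 Related work

The closest results concern simultaneous estimation of expectation values [vA21, CHJ22, HWM+22, vACGN23]. We take two ideas from [CHJ22]: truncating a quantity that is concentrated, and recovering a vector from a linear phase as in [BV97, Jor05]. Simultaneous estimation of particular nonlinear functionals, from copies of a state, is studied in [CWYZ25].

Lemma 3.1 is related to the *super-replication* of gates [DSS15, CYH15], where $n$ uses of an unknown gate in fixed dimension simulate almost $n^2$ parallel uses on most inputs. Our lemma is specific to reflections, holds in every dimension, and gives an explicit condition on the input. Its use of swaps comes from [LMR14].

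Signature tokens were introduced in [BS23]. Our lower bound uses the adversary method [HLŠ07, Bel15], a Fourier view of the input register as in [Zha19], and the substitution method for tensor rank (see [AFT11]).

## 2 Preliminaries

### 2.1 Notations

The notation $\widetilde O(x)$ hides factors polylogarithmic in $x$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The initial state of a circuit is $|\vec 0\rangle$.

### 2.2 Input model

Let $\mathcal H$ be a finite-dimensional Hilbert space with two known orthonormal states: a start state $|\bot\rangle$ and an idle state $|*\rangle$. The input is a unit vector $|\psi\rangle\in\mathcal H$ orthogonal to both, which can be arranged with flag qubits.

**Definition 2.1** (State-preparation oracle). A *state-preparation oracle* for $|\psi\rangle$ is any unitary $U$ with $U|\bot\rangle=|\psi\rangle$. A *query* is a controlled application of $U$ or $U^{-1}$. The *canonical oracle* is
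$$O=I-2P,\qquad P=|\chi\rangle\langle\chi|,\qquad |\chi\rangle=(|\bot\rangle-|\psi\rangle)/\sqrt2 .$$

The quantum experiments of [CHJ22] are the case $|\psi\rangle=\sum_\omega\sqrt{\mathbb P(\omega)}|\omega\rangle$.

One query to any $U$ prepares $|\chi\rangle$, so two queries implement $O$. Conversely, $O$ is itself a state-preparation oracle, so an algorithm that is correct for every $U$ is correct for $O$. We therefore define a *$T$-query algorithm* to be a unitary circuit with $T$ calls to $O$, followed by a measurement. Since $O|*\rangle=|*\rangle$, a controlled call reduces to a plain call by a controlled swap with an idle register. A circuit can also be padded with calls that have no effect.

### 2.3 Algorithmic tools

A *block-encoding* of an operator $A$ is a unitary whose block with all ancillas in the zero state equals $A$.

**Proposition 2.2** (Amplification and simulation, [LC19] and [GSLW19, Theorem 30 and Corollary 60]). *Let $K$ be Hermitian and let $\eta\in(0,1/2)$. Suppose that a block-encoding of $K/b$ is given.*

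1. *For $1\le\Lambda<b/2$, there is a real polynomial $g$ with $|g|\le2\Lambda$ on $[-b,b]$ and $|g(x)-x|\le\eta$ on $[-\Lambda,\Lambda]$, such that $g(K)/(2\Lambda)$ can be block-encoded with $O((b/\Lambda)\log(b/\eta))$ calls.*
2. *The unitary $e^{i\pi K}$ can be implemented with error $\eta$, including the return of the ancillas to zero, with $O(b+\log(1/\eta))$ calls.*

**Lemma 2.3** (Amplitude-to-phase conversion, [GAW19, Corollary 4.1]). *Suppose that a circuit accepts with probability $\mu$. For $u\in[0,1]$ and $\eta\in(0,1/2)$, there is a circuit $C$, making $O(\log(1/\eta))$ calls to it and its inverse, with $\|C|\vec0\rangle-e^{iu\mu}|\vec0\rangle\|\le\eta$.*

**Lemma 2.4** (Phase estimation, [GAW19, Lemma 5.1]). *Let $R\geq 2$ be a power of two, let $G=\{\frac jR-\frac12+\frac1{2R}:0\le j<R\}$, and let $|\mu|\le1$. Measuring $R^{-1/2}\sum_{u\in G}e^{iRu\mu}|u\rangle$ in the Fourier basis gives an estimate of $\mu$ with error at most $8\pi/R$, with probability at least $5/6$.*

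## 3 Simultaneous estimation

### 3.1 Parallel queries

We first show how to answer many queries at once when the registers are independent.

**Lemma 3.1** (Parallel queries). *Given $b\ge1$, $\beta\ge0$ and $\eta\in(0,1/2)$, there is a circuit making $O(\beta+\sqrt b\log(b/\eta))$ queries with the following property. Let $|a\rangle=|a_1\rangle\otimes\dots\otimes|a_b\rangle$, where each $|a_j\rangle$ is a state of a copy of $\mathcal H$ and a private workspace. Let $\rho_j$ be the reduced state of $|a_j\rangle$ on $\mathcal H$. If*
$$\Big\|\sum_{j=1}^b[P,\rho_j]\Big\|\le\beta,$$
*then the circuit maps $|a\rangle|\vec0\rangle$ to within $\eta$ of $(O^{\otimes b}|a\rangle)|\vec0\rangle$.*

*Proof.* Add to each system $j$ a qubit in the state $|+\rangle$, and let $Z_j$ be the Pauli $Z$ operator on it. Put $H=\sum_jZ_jP_j$, where $P_j$ is $P$ on the $j$-th copy of $\mathcal H$. Since $e^{\pm i\pi P}=O$, we have $e^{i\pi H}=O^{\otimes b}$. For $\tau\in[0,1]$, the state $|a(\tau)\rangle=e^{i\pi\tau H}|a\rangle|+\rangle^{\otimes b}$ is a product of states $|a_j(\tau)\rangle$.

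Introduce one more copy of $\mathcal H$, numbered $0$, and let $S_j$ swap the copies $0$ and $j$. Put $K=\sum_jZ_jS_j$. Taking partial expectations gives $\langle\chi|_0K|\chi\rangle_0=H$. It also gives the following operators on copy $0$:
$$Y_j:=\langle a_j(\tau)|Z_jS_j|a_j(\tau)\rangle=\tfrac12\big(e^{i\pi\tau P}\rho_je^{-i\pi\tau P}-e^{-i\pi\tau P}\rho_je^{i\pi\tau P}\big)=i\sin(\pi\tau)[P,\rho_j].$$
Write $K=Y+\sum_jD_j$, where $Y=\sum_jY_j$ and $D_j=Z_jS_j-Y_j$. Then $\|Y\|\le\beta$ and $\|D_j\|\le2$.

We bound the moments of $K$ in the state $|v\rangle=|\chi\rangle|a(\tau)\rangle$. Expand $K^{2p}$ into words in $Y,D_1,\dots,D_b$. If $D_j$ occurs exactly once in a word, then no other letter acts on system $j$. That word has expectation zero, because $\langle a_j(\tau)|D_j|a_j(\tau)\rangle=0$. We bound every other word by the product of the norms of its letters.

Let $\xi_1,\dots,\xi_b$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered, and all their higher moments are at least $1$. Comparing term by term, and using the sub-Gaussian moment bound for sums of bounded variables, we get
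$$\langle v|K^{2p}|v\rangle\le\mathbb E\Big(\beta+2\sum_j\xi_j\Big)^{2p}\le\big(\beta+c\sqrt{pb}\big)^{2p}$$
for a universal constant $c\ge1$. Set $p=\lceil\log_2(8\pi b/\eta)\rceil$ and $\Lambda=2(\beta+c\sqrt{pb})$. By Markov's inequality,
$$\big\|\mathbf 1_{|K|>\Lambda}|v\rangle\big\|\le2^{-p}.\tag{1}$$

If $\Lambda\ge b/2$, we make the $b$ queries directly. Otherwise, observe that $K/b$ is an average of known unitaries, so it can be block-encoded without queries. Let $g$ be given by Proposition 2.2 with accuracy $\eta/(4\pi)$, and put $\widetilde H=\langle\chi|_0\,g(K)|\chi\rangle_0$. Two queries suffice to block-encode $\widetilde H/(2\Lambda)$. Our circuit applies $e^{i\pi\widetilde H}$ with error $\eta/2$, which takes $O(\Lambda+\log(1/\eta))$ queries.

Since $|g(x)-x|\le2b$ on $[-b,b]$, Equation (1) implies
$$\|(\widetilde H-H)|a(\tau)\rangle\|\le\|(g(K)-K)|v\rangle\|\le\frac\eta{4\pi}+2b\,2^{-p}\le\frac\eta{2\pi}.$$
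Integrating the derivative of $e^{i\pi(1-\tau)\widetilde H}|a(\tau)\rangle$ over $\tau\in[0,1]$ gives $\|(e^{i\pi\widetilde H}-e^{i\pi H})|a(0)\rangle\|\le\eta/2$. Hadamard gates finally reset the added qubits. ∎

### 3.2 Scheduling

We next arrange a collection of computations so that Lemma 3.1 applies in every round.

**Definition 3.2** (Phase family). A *phase family* of length $T$ and accuracy $\eta$ consists of a finite set $G$ with an involution $u\mapsto-u$, and of circuits $(C_u)_{u\in G}$ with exactly $T$ calls to $O$, such that:

1. $C_{-u}$ is the circuit $C_u$ run backwards;
2. $\|C_u|\vec0\rangle-e^{i\theta(u)}|\vec0\rangle\|\le\eta$ for some real $\theta(u)$, which may depend on $|\psi\rangle$.

Consider $d$ phase families $(C_{i,u})_{u\in G_i}$ with phases $\theta_i$, and an integer $R\ge1$. *Job $i$* applies $C_{i,u_i}$, where $u_i$ is read from a control register. An *idle job* makes $T$ calls on $|*\rangle$ and acts as the identity.

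> **Algorithm 1.** Simultaneous phase preparation.
>
> 1. Set $N=dR$, $b=\lceil N^{2/3}\rceil$, $J=\lceil N/b\rceil$ and $L=JT$. Prepare the uniform superposition over $u\in G_1\times\dots\times G_d$.
> 2. Distribute $R$ copies of each job among $b$ workers, adding idle jobs so that each worker has $J$ jobs. Arrange the jobs of each worker in a cycle, and number its $L$ calls by $\mathbb Z_L$.
> 3. Give worker $j$ a workspace in the state $|\vec0\rangle$, and an offset $t_j$ in uniform superposition over $\mathbb Z_L$.
> 4. Each worker runs the job containing call $t_j$, from the beginning of that job until just before that call. This uses $T$ controlled calls per worker.
> 5. Repeat $L$ times. All workers make their next call together, using Lemma 3.1 with $\beta=200R\sqrt d/J+1$ and error $1/(100L)$. Each worker then applies its gates up to the following call in its cycle.
> 6. Apply the inverse of step 4.

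**Proposition 3.3** (Simultaneous phase preparation). *If the families have length $T$ and accuracy $\eta\le1/(100N)$, then Algorithm 1 outputs a state within $1/30$ of*
$$\bigotimes_{i=1}^d\Big(\frac1{\sqrt{|G_i|}}\sum_{u\in G_i}e^{iR\theta_i(u)}|u\rangle\Big)\otimes|\mathrm{aux}\rangle,$$
*where $|\mathrm{aux}\rangle$ is a fixed state. It makes $O\big(T(N^{2/3}\log(2NT)+R\sqrt d)\big)$ queries.*

*Proof.* We use two elementary facts. First, $\|[P,X]\|_F\le\|X\|_F$ for every operator $X$. Thus $\|[P,\rho]\|_F\le1$ for a state $\rho$, and moving a purification of $\rho$ by $\eta$ changes $[P,\rho]$ by at most $2\eta$. Second, $[P,O\rho O]=-[P,\rho]$.

*Cancellation.* Run $C_{i,u}$ on $|\vec0\rangle$, and let $\rho_t$ be the state of the query register just before its $t$-th call. Define
$$F_i(u)=\sum_{t=1}^T[P,\rho_t],\qquad\text{so that}\quad\|F_i(u)\|_F\le T.$$
If the reversed circuit is run on $C_{i,u}|\vec0\rangle$, the states just before its calls are the $O\rho_tO$. The corresponding sum is $-F_i(u)$. Since $C_{i,u}|\vec0\rangle$ is within $\eta$ of $|\vec0\rangle$ up to a phase, we obtain $\|F_i(u)+F_i(-u)\|_F\le2T\eta$. Hence $\|\mathbb E_uF_i(u)\|_F\le T\eta$. By independence of the $u_i$,
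$$\mathbb E\Big\|\sum_iF_i(u_i)\Big\|_F^2\le dT^2+(dT\eta)^2\le2dT^2.$$
Call $u$ *good* if $\|\sum_iF_i(u_i)\|_F\le200T\sqrt d$. By Markov's inequality, all but a fraction $10^{-4}$ of the $u$ are good.

*The execution with exact calls.* Fix $u$, and suppose that step 5 applies $O^{\otimes b}$ exactly. For every offset, steps 4 and 5 run each job of the worker once, in cyclic order, followed by the initial segment of the first job. Step 6 removes that segment. The final state is therefore within $N\eta\le1/100$ of $e^{iR\sum_i\theta_i(u_i)}|\mathrm{aux}\rangle$, where $|\mathrm{aux}\rangle$ is the state prepared in step 3.

Throughout this execution the workers, including their offset registers, are in a product state. After $t$ rounds, worker $j$ is about to make call $t_j+t$, which is uniform in $\mathbb Z_L$. For each offset, its state is within $J\eta$, up to a phase, of the state that its current job would have reached from $|\vec0\rangle$. Let $\bar\rho_j$ be the state of its query register, with the offset traced out. Then $[P,\bar\rho_j]$ is within $2J\eta$ of $1/L$ times the sum of the $F_i(u_i)$ over its jobs. Idle jobs contribute zero. As $bJ\le2N$, summing over the workers gives, for good $u$,
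$$\Big\|\sum_j[P,\bar\rho_j]\Big\|\le\frac RL\Big\|\sum_iF_i(u_i)\Big\|+4N\eta\le\beta .$$

*Error and cost.* For good $u$, Lemma 3.1 applies to every state of the exact execution. By a hybrid argument, step 5 adds an error of at most $1/100$. The register $u$ is only used as a control, so the total squared error is at most $(1/50)^2+4\cdot10^{-4}\le(1/30)^2$.

Steps 4 and 6 make $O(bT)$ queries. Step 5 makes $O(JT(\beta+\sqrt b\log(2NT)))$ queries. The bound follows because $J$ and $\sqrt b$ are both $O(N^{1/3})$. ∎

### 3.3 Near-optimal multivariate estimators

We now choose the phase families. In the three results below, the number of non-query gates is polynomial in the query bound and the sizes of the given circuits.

**Theorem 3.4** (Simultaneous evaluation). *Let $\mathcal A_1,\dots,\mathcal A_d$ be $T$-query algorithms such that $\mathcal A_i$ outputs a string $f_i(\psi)$ with probability at least $2/3$. Then all $d$ strings can be computed with probability at least $0.99$ using $\widetilde O(d^{2/3}T)$ queries, whatever their lengths.*

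*Proof.* Let $\eta=1/(100d)$. A majority vote over $O(\log 2d)$ runs gives a circuit $B_i$ that outputs $f_i$ with error probability at most $\eta^2/4$. Let $G_i$ be the set of bit strings of the output length, with $-u=u$. Let $C_{i,u}$ apply $B_i$, then the phase $(-1)^{\langle u,\mathrm{output}\rangle}$, then $B_i^{-1}$. This circuit is its own reverse, and it maps $|\vec0\rangle$ to within $\eta$ of $(-1)^{\langle u,f_i\rangle}|\vec0\rangle$.

Apply Proposition 3.3 with $R=1$, and measure $u$ in the Hadamard basis. The outcome is $(f_1,\dots,f_d)$, except with probability at most $1/900$. ∎

**Theorem 3.5** (Simultaneous mean estimation). *Let $\mathcal A_1,\dots,\mathcal A_d$ be $T$-query algorithms with outputs in $[0,1]$ and mean outputs $\mu_1,\dots,\mu_d$. Given $\varepsilon,\delta\in(0,1/2)$, one can compute $\widetilde\mu$ such that $\|\widetilde\mu-\mu\|_\infty\le\varepsilon$ with probability at least $1-\delta$, using*
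$$\widetilde O\Big(T\big((d/\varepsilon)^{2/3}+\sqrt d/\varepsilon\big)\Big)\cdot\log(1/\delta)$$
*queries.*

*Proof.* A controlled rotation turns $\mathcal A_i$ into a circuit that accepts with probability $\mu_i$. Let $R$ be the least power of two above $8\pi/\varepsilon$, and let each $G_i$ be the grid of Lemma 2.4. This grid is symmetric and does not contain $0$.

For $u>0$, let $C_{i,u}$ be given by Lemma 2.3 with accuracy $1/(100dR)$, padded to a common length $O(T\log(dR))$. Let $C_{i,-u}$ be its reverse. These are phase families with $\theta_i(u)=u\mu_i$.

By Proposition 3.3 and Lemma 2.4, one run estimates any given coordinate to within $\varepsilon$ with probability at least $5/6-2/30>2/3$. Output the coordinate-wise median of $O(\log(d/\delta))$ runs. ∎

**Theorem 3.6** (From univariate to multivariate estimators). *Suppose that $\mathcal A_i$ makes $T_i\ge1$ queries and outputs an $\ell$-bit integer, which lies in an unknown interval $I_i$ with probability at least $2/3$. Then a point of $I_1\times\dots\times I_d$ can be found with probability at least $2/3$ using $\widetilde O\big(\ell\,(\sum_iT_i^{3/2})^{2/3}\big)$ queries.*

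*Proof.* First assume that every $T_i$ equals $T$. Let $\Phi_i$ be the distribution function of the output of $\mathcal A_i$. We run $d$ binary searches together, starting from $x_i=-1$ and $y_i=2^\ell-1$, and maintaining $\Phi_i(x_i)\le0.6$ and $\Phi_i(y_i)\ge0.4$.

In each of the $\ell$ rounds, Theorem 3.5 estimates every $\Phi_i$ at the current midpoint to within $0.1$, with failure probability $1/(3\ell)$. The midpoint replaces $y_i$ if the estimate is at least $1/2$, and it replaces $x_i$ otherwise. At the end $y_i=x_i+1$. The output of $\mathcal A_i$ is then at most $y_i$ with probability at least $0.4$, and at least $y_i$ with probability at least $0.4$. Hence $y_i\in I_i$.

In general, group the algorithms by the value of $\lceil\log_2T_i\rceil$. There are logarithmically many groups, and each is handled within the stated bound, with a suitably smaller failure probability. ∎

The same grouping extends Theorem 3.4 to unequal query counts.

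## 4 Lower bounds

### 4.1 The hard instance

Let $d$ exceed a sufficiently large constant, and let $r\ge d^7$ be even. Set
$$b=\lceil d^{2/3}\rceil,\qquad m=10d\lceil\log_2r\rceil,\qquad k=4md,\qquad M=k^2d^2,\qquad\kappa=2\pi/r.$$
Since $M=O(d^6\log^2r)$, we have
$$2M\kappa\le1\qquad\text{and}\qquad2^{-m}\le r^{-10d}.\tag{2}$$

Let $\mathcal T=(\mathbb F_2^m)^{\otimes d}$. A linear form $h:\mathcal T\to\mathbb F_2$ defines the *token*
$$|\tau_h\rangle=2^{-md/2}\sum_{x_1,\dots,x_d\in\mathbb F_2^m}(-1)^{h(x_1\otimes\dots\otimes x_d)}|x_1,\dots,x_d\rangle .$$

A *candidate* is a triple $s=(i,x,y)$. Here $i\in[d]$ is its *index*, $x=(x_j)_{j\ne i}$ is a list of nonzero vectors of $\mathbb F_2^m$, and $y\in\mathbb F_2^m$. Write $x[a]$ for the tensor product of the $x_j$ with $a$ inserted in position $i$. The candidate is *valid* if $h(x[a])=\langle y,a\rangle$ for all $a\in\mathbb F_2^m$. The set $S$ of all candidates has size at most $d2^{md}\le e^{k/4}$.

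An *input* is a triple $(f,h,z)$, where $f\in\{0,1\}^d$ and $z=(z_s)_{s\in S}$ consists of complex numbers such that
$$z_s^r=\begin{cases}(-1)^{f_i}&\text{if $s$ is valid and has index $i$,}\\ 1&\text{if $s$ is not valid.}\end{cases}$$
The associated state is
$$|\psi\rangle=\Big(\sqrt{1-r^{-2}}\,|\varnothing\rangle+r^{-1}|\tau_h\rangle\Big)\otimes\bigotimes_{s\in S}\frac{z_s|0\rangle+\bar z_s|1\rangle}{\sqrt2},\tag{3}$$
where $|\varnothing\rangle$ is an additional basis state.

**Lemma 4.1** (One bit is easy). *Each $f_i$ can be computed with $O(r)$ queries and error probability at most $d2^{-m}$.*

*Proof.* Exact amplitude amplification [BHMT02] produces $|\tau_h\rangle$ with $O(r)$ queries. Measure $x_j$ for all $j\ne i$, and measure the $i$-th register in the Hadamard basis. Unless some $x_j$ is zero, the outcome is a valid candidate $s$ of index $i$.

Write $z_s=e^{i\theta}$, so that qubit $s$ is in the state $\cos\theta|+\rangle+i\sin\theta|-\rangle$. Let $X_s$ be the Pauli $X$ operator on that qubit. The Grover operator $Q=(2|\psi\rangle\langle\psi|-I)X_s$ rotates a plane containing $|\psi\rangle$ by $2\theta$. Thus $Q^{r/2}|\psi\rangle=(-1)^{f_i}|\psi\rangle$, and a Hadamard test returns $f_i$. ∎

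### 4.2 Signatures and tensor rank

Consider a register holding $h$. Its Fourier basis consists of the states $|w\rangle\propto\sum_h(-1)^{h(w)}|h\rangle$ for $w\in\mathcal T$. Let $\operatorname{rk}w$ be the least number of product tensors that sum to $w$. Let $E_s$ project onto the forms $h$ for which $s$ is valid. Let $\Pi$ project onto the span of the $|w\rangle$ with $\operatorname{rk}w<b$, and define
$$B|w\rangle=\max\{0,\,1-\operatorname{rk}(w)/b\}\,|w\rangle .$$

The next lemma says that checking a signature barely affects the rank, and that signatures for $b$ different indices require rank $b$.

**Lemma 4.2** (Unforgeability).

1. *For every candidate $s$, we have $\|[B,E_s]\|\le2\cdot2^{(b-m)/2}$.*
2. *If $s_1,\dots,s_b$ have distinct indices, then $\|E_{s_1}\cdots E_{s_b}\Pi\|^2\le b\,2^{2b-m}$.*

*Proof.* For $s=(i,x,y)$, we have
$$E_s|w\rangle=2^{-m}\sum_a(-1)^{\langle y,a\rangle}|w+x[a]\rangle .$$
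So $E_s$ is block diagonal over the cosets of $\mathcal D_s=\{x[a]:a\in\mathbb F_2^m\}$. On each coset it projects onto a single *flat* vector, meaning a vector whose entries have equal modulus.

For part 1, fix a coset. If it contains no tensor of rank below $b$, then $B$ vanishes on it. Otherwise let $w_0$ be such a tensor, and let $U$ be the span of the $i$-th factors in a shortest decomposition of $w_0$. For any $a,a'\notin U$, some invertible linear map fixes $U$ pointwise and sends $a$ to $a'$. Applying it in position $i$ shows that $w_0+x[a]$ and $w_0+x[a']$ have the same rank. Thus $B$ equals a constant $\gamma\in[0,1]$ outside a fraction $2^{b-m}$ of the coset. On this coset $\|(B-\gamma)E_s\|\le2^{(b-m)/2}$, which proves the claim.

For part 2, the product of the projectors is either zero, or it prescribes the restriction of $h$ to $\mathcal D=\mathcal D_{s_1}+\dots+\mathcal D_{s_b}$. In the latter case it projects onto one flat vector in each coset of $\mathcal D$. It suffices to show that at most a fraction $b2^{2b-m}$ of any coset has rank below $b$.

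We may assume that the coset contains some $w_0$ of rank below $b$. Let $I$ be the set of the $b$ indices, and let $x^{(i)}$ be the list in the candidate of index $i$. For each position $j$, let $U_j$ be spanned by the $j$-th factors of a shortest decomposition of $w_0$, together with the vectors $x^{(i)}_j$ for $i\in I\setminus\{j\}$. Then $\dim U_j\le2b$. A uniform element of the coset has the form
$$w=w_0+\sum_{i\in I}x^{(i)}[a_i],\tag{4}$$
where the $a_i$ are independent and uniform. With probability at least $1-b2^{2b-m}$, we have $a_i\notin U_i$ for all $i\in I$.

We claim that in this case $\operatorname{rk}w\ge|I|$. We keep the spaces $U_j$ fixed and argue by induction on $|I|$, allowing any $w_0\in\bigotimes_jU_j$ in (4). The empty case is trivial.

Pick $i\in I$. Reducing position $i$ modulo $U_i$ sends $w$ to the nonzero tensor $x^{(i)}[a_i+U_i]$. So some term of a shortest decomposition of $w$ has an $i$-th factor $e\notin U_i$. Apply in position $i$ a linear projection $\pi$ onto $U_i$ with $\pi e=0$. This removes a term from the decomposition, and it produces the tensor
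$$\big(w_0+x^{(i)}[\pi a_i]\big)+\sum_{i'\in I\setminus\{i\}}x^{(i')}[a_{i'}].$$
The bracket lies in $\bigotimes_jU_j$. By induction, $\operatorname{rk}w-1\ge|I|-1$. ∎

### 4.3 The adversary argument

We run the algorithm on the uniform superposition of all inputs, held in an *input register*. Define the isometry $V:|f,h,z\rangle\mapsto|f,h,z\rangle|\psi\rangle$. For an operator $\Gamma$ on the input register, put
$$\partial\Gamma=(\Gamma\otimes I)V-V\Gamma .$$
This satisfies the product rule $\partial(\Gamma\Gamma')=(\partial\Gamma)\Gamma'+(\Gamma\otimes I)\partial\Gamma'$. The following lemma is a form of the adversary bound. It applies to any finite family of inputs that includes a string $f$.

**Lemma 4.3** (Adversary bound). *Let $\Gamma$ be Hermitian with $\|\Gamma\|\le d$. Suppose that $\Gamma$ anticommutes with $(-1)^{f_1+\dots+f_d}$ and has expectation at least $0.99d$ in the initial state. Then computing the parity of $f$ with probability $2/3$ takes $\Omega(d/\|\partial\Gamma\|)$ queries.*

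*Proof.* A call to $O$ acts as $I-2V'V'^\dagger$, where $V'=(I\otimes|\bot\rangle-V)/\sqrt2$. It changes the expectation of $\Gamma$ by at most
$$2\|(I-V'V'^\dagger)(\Gamma\otimes I)V'\|\le2\|(\Gamma\otimes I)V'-V'\Gamma\|\le2\|\partial\Gamma\|.$$
The other gates commute with $\Gamma$. At the end, $\Gamma$ exchanges the subspaces in which the answer is right and wrong. Its expectation is then at most $2\sqrt{2/9}\,d<0.95d$. ∎

We describe the input register in a convenient basis. For each $(f,h)$, replace the basis $|z\rangle$ by the orthonormal basis
$$|c\rangle\propto\sum_z\prod_sz_s^{c_s}\,|z\rangle,\qquad c\in\{-r/2+1,\dots,r/2\}^S .$$
The register is now a tensor product of three registers, holding $f$, $h$ and the *counters* $c$. Its initial state is $|+\rangle^{\otimes d}|w=0\rangle|c=0\rangle$.

For $\omega\in\{\pm1\}^S$, let $Z^\omega$ be multiplication by $\prod_sz_s^{\omega_s}$. It maps $c$ to $c+\omega$ modulo $r$. It also applies the sign $I-2f_iE_s$ for each counter $s$, of index $i$, that wraps around. Let $R_x$ be multiplication by $(-1)^{h(x_1\otimes\dots\otimes x_d)}$, which adds a product tensor to $w$. Expanding (3) in the standard basis and using $[\Gamma,R_xZ^\omega]=R_x[\Gamma,Z^\omega]+[\Gamma,R_x]Z^\omega$, we get, for $\|v\|\le1$,
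$$\|(\partial\Gamma)v\|\le\Big(\mathbb E_\omega\|[\Gamma,Z^\omega]v\|^2\Big)^{1/2}+\frac1r\max_x\|[\Gamma,R_x]\|,\tag{5}$$
where $\omega$ is uniform.

Call a candidate $s$ *active* if $|c_s|\ge r/8$. We combine $B$ with two more operators. The first limits the number of active candidates. With $\sigma(t)=1/(1+e^{-t})$, define
$$q(t)=\sigma\big(k(2^{-1/2}-\cos\kappa t)\big),\qquad W(c)=\sum_sq(c_s),\qquad A=\max\{0,\,1-W(c)/M\}.$$
We have $W(0)\le|S|e^{-k/4}\le1$. Also $q(c_s)\ge1/2$ for active $s$, so at most $2M$ candidates are active on the support of $A$.

The second operator counts the bits that are still unknown. Let $\vartheta(t)$ equal $0$ for $t\le r/8+1$, rise with slope $\kappa$ until it reaches $\pi/2$ at $t=3r/8+1$, and stay constant afterwards. Define
$$\varphi(t)=\cos^2\vartheta(|t|),\qquad\Phi_i(h,c)=\prod_{s\text{ valid, of index }i}\varphi(c_s),\qquad D=\sum_{i=1}^dX_i\Phi_i,$$
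where $X_i$ flips $f_i$.

**Proposition 4.4** (Progress bounds). *We have*
$$\|\partial A\|\le\frac{4\kappa}d,\qquad\|(\partial B)A\|\le\frac2{rb},\qquad\|(\partial D)BA\|\le3\kappa\sqrt b .$$

*Proof.* We use (5) three times. The operators $A$ and $D$ commute with every $R_x$.

*The operator $A$.* Put $\nu=k\kappa$, so that $\nu^2M\le1/4$ by (2). The function $q$ has period $r$. Since $|\sigma'|,|\sigma''|\le\sigma$, it satisfies $|q'|\le\nu q$ and $|q''|\le2\nu^2q$. In particular, $q$ changes by a factor of at most $2$ over a unit step. Therefore
$$|q(c_s\pm1)-q(c_s)|\le2\nu q(c_s),\qquad|\mathbb E\,q(c_s+\omega_s)-q(c_s)|\le2\nu^2q(c_s).$$
By independence of the $\omega_s$, and because $q\le1$,
$$\mathbb E\big(W(c+\omega)-W(c)\big)^2\le4\nu^2W(c)+4\nu^4W(c)^2 .$$
If $W(c)\ge2M$, then $A(c)=A(c+\omega)=0$. Otherwise
$$\mathbb E\big(A(c+\omega)-A(c)\big)^2\le\frac{8\nu^2M+16\nu^4M^2}{M^2}\le\frac{12\nu^2}M=\frac{12\kappa^2}{d^2}.$$
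The first bound follows, since $[A,Z^\omega]=Z^\omega\big(A(c+\omega)-A(c)\big)$.

*The operator $B$.* Adding a product tensor changes the rank by at most one, so $\|[B,R_x]\|\le1/b$. Only active counters can wrap around. On the support of $A$, the operator $Z^\omega$ therefore applies at most $2M$ signs. By Lemma 4.2 and (2),
$$\|[B,Z^\omega]A\|\le8M\,2^{(b-m)/2}\le r^{1-4d}\le\frac1{rb}.$$
This gives the second bound.

*The operator $D$.* The sign applied by $Z^\omega$ depends on $f_i$ only if the counter of a valid candidate of index $i$ wraps around. In that case $\Phi_i$ vanishes both before and after the step. Hence
$$[D,Z^\omega]=Z^\omega\sum_iX_i\Delta_i,\qquad\Delta_i=\Phi_i(h,c+\omega)-\Phi_i(h,c).$$
For fixed $(h,c)$, the variables $\Delta_i$ depend on disjoint coordinates of $\omega$. So they are independent, and
$$\mathbb E\Big(\sum_iX_i\Delta_i\Big)^2\preceq\sum_i\operatorname{Var}\Delta_i+\Big(\sum_i|\mathbb E\Delta_i|\Big)^2.\tag{6}$$

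Write $a_s=\varphi(c_s+\omega_s)$. If $s$ is not active, then $a_s=\varphi(c_s)=1$. For every $s$ we have $|\mathbb Ea_s-\varphi(c_s)|\le\kappa^2$, because $\varphi'$ is $2\kappa^2$-Lipschitz. All factors lie in $[0,1]$, so on the support of $A$,
$$\sum_i|\mathbb E\Delta_i|\le2M\kappa^2\le\kappa .\tag{7}$$

For the variances, let $\vartheta_\pm=\vartheta(|c_s\pm1|)$ and $e_s=\mathbb Ea_s^2$. Then
$$\operatorname{Var}a_s=\tfrac14\sin^2(\vartheta_++\vartheta_-)\sin^2(\vartheta_+-\vartheta_-)\le2\kappa^2(\sin^2\vartheta_++\sin^2\vartheta_-)\le4\kappa^2(1-e_s).$$
The Efron–Stein inequality gives
$$\operatorname{Var}\Delta_i\le4\kappa^2\sum_s(1-e_s)\prod_{s'\ne s}e_{s'}\le4\kappa^2,$$
where $s$ and $s'$ range over the valid candidates of index $i$. The last step holds because the sum is the probability that exactly one of several independent events occurs. Moreover, $\Delta_i=0$ unless some valid candidate of index $i$ is active. Let $J(h,c)$ be the number of indices that have such a candidate. On the support of $A$, the right side of (6) is at most $\kappa^2(4J+1)$.

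Fix $c$ in the support of $A$. As an operator on the register $h$,
$$J\preceq b+d\sum E_{s_1}\cdots E_{s_b},$$
where the sum runs over the $b$-tuples of active candidates with distinct indices. There are at most $(2M)^b\le r^d$ such tuples. The range of $B$ lies in that of $\Pi$. By Lemma 4.2 and (2), the expectation of $J$ in a unit vector of this range is at most
$$b+d\,r^d\,b\,2^{2b-m}\le b+1 .$$
Thus $\|(\partial D)BA\|^2\le\kappa^2(4b+5)\le9\kappa^2b$. ∎

**Theorem 4.5** (Optimality of the exponent $2/3$). *For all sufficiently large $d$ and all $T\ge d^8$, there is a family of states with Boolean properties $f_1,\dots,f_d$ such that each $f_i$ can be computed with $T$ queries, while computing $f_1\oplus\dots\oplus f_d$ with probability $2/3$ takes $\Omega(d^{2/3}T)$ queries.*

*Proof.* Take the states (3), with an even $r=\Theta(T)$ small enough for Lemma 4.1 to use at most $T$ queries. For large $d$ we have $r\ge d^7$.

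Let $\Gamma=ABDBA$. It is Hermitian, has norm at most $d$, and anticommutes with the parity. In the initial state, $A\ge1-1/M$, $B=1$ and $D=d$. So the initial expectation of $\Gamma$ is at least $0.99d$.

The operator $A$ commutes with $B$ and $D$. The product rule and Proposition 4.4 give
$$\|\partial\Gamma\|\le2d\|\partial A\|+2d\|(\partial B)A\|+\|(\partial D)BA\|=O\Big(\frac{1+d/b+\sqrt b}r\Big)=O\Big(\frac{d^{1/3}}r\Big).$$
Lemma 4.3 concludes the proof. ∎

**Theorem 4.6** (Optimality at every precision). *Let $d\ge1$, $\varepsilon\le1/10$ and $T\ge(d/\varepsilon)^8$. There are $d$ algorithms, with $T$ queries each and outputs in $\{0,1\}$, such that estimating all their means to within $\varepsilon$, with probability $2/3$, takes $\Omega\big(T((d/\varepsilon)^{2/3}+\sqrt d/\varepsilon)\big)$ queries.*

*Proof.* It suffices to give one instance for each term.

For the first term, let $R=\lfloor1/(4\varepsilon)\rfloor$. We may assume that $dR$ is large, since otherwise the two terms have the same order. Take the instance of Theorem 4.5 with $dR$ bits, split into $d$ groups of size $R$. Let $\mathcal A_i$ compute a uniformly random bit of group $i$. By Lemma 4.1, its mean is within $\varepsilon/2$ of the fraction of ones in that group. Since $3\varepsilon/2<1/(2R)$, estimates with error $\varepsilon$ determine all these fractions, and hence the parity. This takes $\Omega((dR)^{2/3}T)$ queries.

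For the second term, take $|\psi\rangle=\bigotimes_{i\le d}(e^{i\theta_i}|0\rangle+e^{-i\theta_i}|1\rangle)/\sqrt2$, where
$$\theta_i=(-1)^{f_i}\alpha,\qquad\alpha=\frac{3\varepsilon}{4t+2},\qquad t=\lfloor T/3\rfloor.$$
Let $\mathcal A_i$ prepare $|\psi\rangle$ and apply $t$ Grover iterations for qubit $i$, as in Lemma 4.1. It then tests whether that qubit is in the state $(|+\rangle+i|-\rangle)/\sqrt2$. Its mean is $\frac12+\frac12(-1)^{f_i}\sin3\varepsilon$, so an estimate with error $\varepsilon$ reveals $f_i$.

Let $X_i,Y_i,Z_i$ be the Pauli operators on $f_i$. Put $\Gamma=\sum_iX_i$ and $Z^\omega=\exp(i\alpha\sum_i\omega_iZ_i)$. Then
$$[\Gamma,Z^\omega]=Z^\omega\sum_i\big((\cos2\alpha-1)X_i+\omega_i\sin(2\alpha)Y_i\big).$$
Averaging over $\omega$ as in (5) gives $\|\partial\Gamma\|^2\le4d^2\alpha^4+4d\alpha^2\le8d\alpha^2$. By Lemma 4.3, $\Omega(\sqrt d/\alpha)=\Omega(T\sqrt d/\varepsilon)$ queries are needed. ∎

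**Remark 4.7** (Probability distributions). Both theorems hold for states with nonnegative amplitudes. In our instances, the moduli $|\psi(\omega)|$ of the amplitudes do not depend on the input. Moreover, the conjugate state is $F|\psi\rangle$ for a fixed product $F$ of bit flips. For $j\in\mathbb Z_4$, define
$$\mathbb P(\omega,j)=\tfrac16\big(|\psi(\omega)|+\operatorname{Re}(i^j\psi(\omega))\big)^2 .$$
With $|\hat l\rangle=\frac12\sum_ji^{jl}|j\rangle$, we have
$$\sum_{\omega,j}\sqrt{\mathbb P(\omega,j)}\,|\omega,j\rangle=\sqrt{\tfrac23}\sum_\omega|\psi(\omega)|\,|\omega\rangle|\hat0\rangle+\sqrt{\tfrac13}\cdot\frac{|\psi\rangle|\hat1\rangle+F|\psi\rangle|\hat3\rangle}{\sqrt2}.$$
The first term is a fixed vector. The second is the image of $|\psi\rangle$ under a fixed isometry whose range is orthogonal to that vector. So each of the two states can be prepared exactly with $O(1)$ queries to the other, using exact amplitude amplification in one direction.

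## 5 Applications

**Observables after separate computations.** Suppose that the $i$-th of $d$ bounded observables must be measured after its own $T$-query procedure, such as a post-selection of $|\psi\rangle$ by amplitude amplification. Theorem 3.5 estimates all $d$ expectation values with $\widetilde O(T\sqrt d/\varepsilon)$ queries when $\varepsilon\le1/\sqrt d$. At this precision, $d$ different procedures cost the same, up to logarithmic factors, as one common procedure does in [CHJ22, HWM+22].

**Entropies of many subsystems.** The von Neumann entropy of a $D$-dimensional subsystem of $|\psi\rangle$ can be estimated to within $\varepsilon$ with $\widetilde O(D/\varepsilon^{3/2})$ queries [GL20]. By Theorem 3.6, the entropies of any $d$ such subsystems, which may overlap, can be estimated with $\widetilde O(d^{2/3}D/\varepsilon^{3/2})$ queries. For constant $\varepsilon$, this improves on the generic costs $\widetilde O(dD)$ and $\widetilde O(D^2)$ whenever $1\ll d\ll D^{3/2}$. We do not claim that it is optimal for this particular problem.

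## 6 Discussion

We showed that the worst-case price of sharing a state-preparation oracle among $d$ algorithms is $d^{2/3}$, and that it falls to $\sqrt d$ at high precision. Our bounds match up to logarithmic factors once $T$ is polynomially large. We did not optimize the condition $T\ge d^8$. Our hard states also have exponentially many qubits, and it would be interesting to find smaller examples.

The lower bound relies on interference between different outcomes of the experiment. Many Monte Carlo estimators depend only on the law of a random variable, and remain correct when each outcome is entangled with an arbitrary unknown state. Our upper bound applies to them, but our hard instance does not. For this class, the optimal exponent lies between $1/2$ and $2/3$ and remains open.
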